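# WELL-POSEDNESS WITHOUT SEMICONTINUITY: A DIMENSION LAW FOR GENERIC PERTURBATIONS OF QUASIEQUILIBRIA IN ℝⁿ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh, Khanh and Van proved that a parametric quasiequilibrium problem on a compact set is well-posed when a closedness, a lower semicontinuity and a level closedness condition hold at every point. For compact subsets of $\mathbb R^n$ we let all three conditions fail on an exceptional set $D$. Near $D$ we assume that the bifunction vanishes on the diagonal, that the first constraint set lies in the second, and that the data are regular (for instance continuous) off $D$. Suppose that $D$ is a countable union of compact sets of covering dimension at most $k<n$, and that the limit resolvents of the data at each point of $D$ form a set of zero $(n-k)$-dimensional Hausdorff measure. Then, after a generic continuous tilt and shift, every approximating sequence has a subsequence converging to a solution. Existence of solutions is not asserted. The threshold is exact: for a compact nowhere dense $D$, the conclusion holds for all problems with $m$-dimensional sets of limit resolvents if and only if $\dim D+m<n$. We apply the result to quasivariational inequalities with a continuous operator and closed-valued semialgebraic constraints, and to problems with equilibrium constraints.

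**Keywords.** Quasiequilibria, generic well-posedness, discontinuous data, resolvents, covering dimension, $Z_k$-sets, equilibrium constraints

**Mathematics Subject Classifications** 49K40, 90C31, 49J53, 54F45.

## 1 Introduction.

A problem is well-posed when approximate solutions of nearby problems approach its exact solutions. For quasiequilibrium problems the basic sufficient condition is Theorem 3.1 of Anh, Khanh and Van [2] (see also [3, 4]). It asks for a compact space, a closed first constraint map, a lower semicontinuous (lsc) second constraint map and an upper 0-level closed bifunction. It follows the work of Morgan and Scalzo [16] on pseudocontinuous functions, and vector problems with moving cones were later treated in [1]. Related stability theorems use transfer continuity [18] or variational convergence [6]. These results impose a closedness or continuity condition at every point, and the examples in [2] show that none of the hypotheses there can simply be deleted. Yet they fail in ordinary models. A constraint map given by inequalities may lose lower semicontinuity where a constraint qualification fails, and data that switch between regimes jump along hypersurfaces.

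A second line of work establishes well-posedness for most members of a class of problems; see [13] for minimization, [22] for equilibrium problems and [10] for supinf problems. Generic stability is also known for semialgebraic optimization [8] and for polynomial variational inequalities [21]. To our knowledge, this literature gives no bound on the discontinuities, in the unknown itself, that a general quasiequilibrium problem can tolerate.

We give such a bound in $\mathbb R^n$. Our main result, Theorem 3.1, lets the hypotheses of [2] fail on a set $D$, which may be dense. It yields well-posedness for a generic continuous perturbation, provided that $D$ and the sets of limit values of the data are together small enough, and that near $D$ the problem is in potential form and is regular off $D$ (Definitions 1.2 and 2.1). For empty $D$ and no perturbation it reduces to Theorem 3.1 of [2] for subsets of $\mathbb R^n$ and metric parameter spaces. We do not improve that theorem in infinite dimensions. Some perturbation is unavoidable, by Lemma 2.2. Theorems 3.2 and 3.3 show that the smallness condition is exact, both in terms of $D$ and in terms of the limit values.

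Several ideas are borrowed. Tilts and shifts are standard perturbations; compare [8, 14]. The use of the smallness of monotone graphs, which goes back to Minty [15], follows Drusvyatskiy, Ioffe and Lewis [8]. Approximate minimizers are handled as by Brøndsted and Rockafellar [5]. The general position tool is a theorem of Gutev and Valov [11], related to Uspenskij's selection theorem [19].

The problems and definitions are stated below. Section 2 introduces regular points and limit resolvents. Section 3 contains the main theorem and its converses. Section 4 deals with quasivariational inequalities, and section 5 with equilibrium constraints.

Throughout, $X\subseteq\mathbb R^n$ is nonempty and compact, $Y\subseteq \mathbb R^n$ is a closed set containing $X$ (in [2], $Y=X$), and $\Lambda$ is a metric space. We put $T=X\times\Lambda$ and write $\xi=(x,\lambda)$ for its points. Given $K_1,K_2:T\to2^Y$ and $f:X\times Y\times\Lambda\to\mathbb R$, the problem is

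$$(\mathrm{QEP}_\lambda)\qquad\text{find } x\in X \text{ with } x\in K_1(x,\lambda)\text{ and } f(x,y,\lambda)\ge0\text{ for all }y\in K_2(x,\lambda).$$

An $\varepsilon$-solution is defined in the same way, with $f+\varepsilon$ in place of $f$.

**Definition 1.1** Condition (A) holds at $\xi=(x,\lambda)$ if, whenever $\xi_j=(x_j,\lambda_j)\to\xi$,

(a) $z_j\in K_1(\xi_j)$ and $z_j\to z$ imply $z\in K_1(\xi)$ ($K_1$ is closed at $\xi$);

(b) each $y\in K_2(\xi)$ is a limit of points $y_j\in K_2(\xi_j)$, $j$ large ($K_2$ is lsc at $\xi$);

(c) $x\in K_1(\xi)$, $y_j\to y\in K_2(\xi)$, $\varepsilon_j\to0^+$ and $f(x_j,y_j,\lambda_j)+\varepsilon_j\ge0$ imply $f(x,y,\lambda)\ge0$.

The hypotheses of Theorem 3.1 in [2] give (A) at every point of $X\times\{\bar\lambda\}$.

**Definition 1.2** (QEP) is in *potential form* on an open set $U\subseteq T$ if there is $g:U\times Y\to\mathbb R$ such that, for $\xi=(x,\lambda)\in U$,

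$$K_1(\xi)\subseteq K_2(\xi),\qquad f(x,y,\lambda)=g(\xi,y)-g(\xi,x).$$

Such a $g$ exists exactly when $f$ vanishes on the diagonal, since one may then take $g=f$. Quasioptimization problems and quasivariational inequalities are in potential form.

Fix such $U$ and $g$, and an open set $W$ with $\operatorname{cl}W\subseteq U$. Let $V$ be the Banach space of bounded continuous maps $v=(p,q):T\to\mathbb R^n\times\mathbb R^n$ that vanish outside $W$. The problem perturbed by $v$ has the original data outside $U$. For $\xi\in U$ its data are

$$K_i^v(\xi)=K_i(\xi)+q(\xi),$$

$$f^v(x,y,\lambda)=g(\xi,y-q(\xi))-g(\xi,x-q(\xi))-\langle p(\xi),y-x\rangle .$$

Nothing changes at points where $v(\xi)=0$. The solution set is denoted by $S(\lambda,v)\subseteq X$. We call the case $U=W=T$ the *global setting*. A property holds for *generic* $v$ if it holds on a dense $G_\delta$ subset of $V$.

**Definition 1.3** A sequence $\{x_j\}$ is *approximating* at $(\bar\lambda,v)$ if there are $(\lambda_j,v_j)\to(\bar\lambda,v)$ in $\Lambda\times V$ and $\varepsilon_j\to0^+$ such that $x_j$ is an $\varepsilon_j$-solution for $(\lambda_j,v_j)$. (QEP) is *well-posed* at $(\bar\lambda,v)$ if every such sequence has a subsequence converging to a point of $S(\bar\lambda,v)$.

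In [2] nonemptiness of the solution set belongs to the definition and is a standing assumption. We leave it out. Under Definition 1.3, a well-posed problem has a solution as soon as it has an approximating sequence. If the solution is unique, every approximating sequence converges to it.

## 2 Regular points and limit resolvents.

For $\xi\in U$ and $\varepsilon\ge0$, let $M_\varepsilon(\xi)$ be the set of pairs $(z,p)\in K_1(\xi)\times\mathbb R^n$ such that

$$g(\xi,z)-\langle p,z\rangle\le g(\xi,y)-\langle p,y\rangle+\varepsilon\quad\text{for all }y\in K_2(\xi).$$

For $v=(p,q)$ put $\sigma_v(\xi)=(x-q(\xi),p(\xi))$. Then, for $\xi\in U$,

$$x\text{ is an }\varepsilon\text{-solution for }(\lambda,v)\iff\sigma_v(\xi)\in M_\varepsilon(\xi).\tag{1}$$

Let $L(\xi)$ be the set of limits of sequences $(z_j,p_j)\in M_{\varepsilon_j}(\xi_j)$ with $\xi_j\to\xi$ and $\varepsilon_j\to0$. A diagonal argument shows that the graph of $L$ is closed in $U\times\mathbb R^{2n}$.

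**Definition 2.1** A point $\xi\in U$ is *regular* if $L(\xi)\subseteq M_0(\xi)$.

**LEMMA 2.1** *If $K_1$ is closed and $K_2$ is lsc at $\xi\in U$, and $g$ is continuous at $(\xi,y)$ for all $y\in K_2(\xi)$, then $\xi$ is regular.*

*Proof.* Let $(z_j,p_j)\in M_{\varepsilon_j}(\xi_j)$ tend to $(z,p)$, with $\xi_j\to\xi$ and $\varepsilon_j\to0$. Then $z\in K_1(\xi)\subseteq K_2(\xi)$. Given $y\in K_2(\xi)$, choose $y_j\in K_2(\xi_j)$ tending to $y$ and pass to the limit in the inequality defining $M_{\varepsilon_j}(\xi_j)$. □

**LEMMA 2.2** *In the global setting, (QEP) fails to be well-posed at $(\bar\lambda,v)$ if and only if $\sigma_v(\xi)\in L(\xi)\setminus M_0(\xi)$ for some $\xi\in X\times\{\bar\lambda\}$. Hence it is well-posed at $(\bar\lambda,v)$ for all $v$ if and only if all points of $X\times\{\bar\lambda\}$ are regular.*

*Proof.* If well-posedness fails, then by compactness some approximating sequence converges to a point $x\notin S(\bar\lambda,v)$. By (1), $\sigma_v(\xi)\in L(\xi)\setminus M_0(\xi)$ for $\xi=(x,\bar\lambda)$.

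Conversely, let $(z_j,p_j)\in M_{\varepsilon_j}(\xi_j)$ tend to $\sigma_v(\xi)\notin M_0(\xi)$, with $\xi_j\to\xi$ and $\varepsilon_j\to0$. Add a constant to $v$ to obtain $v_j$ with $\sigma_{v_j}(\xi_j)=(z_j,p_j)$. The constants tend to $0$, so $\{x_j\}$ is approximating, and its limit is not a solution.

The last assertion holds because $\sigma_v(\xi)$ takes every value as $v$ runs through the constants. □

Next we describe $L(\xi)$ at an arbitrary point. Put

$$u_\xi(p)=\sup_{y\in K_2(\xi)}\big(\langle p,y\rangle-g(\xi,y)\big).$$

This function is convex and lsc. When it is proper, its *resolvent* $J_\xi=(I+\partial u_\xi)^{-1}$ is a nonexpansive map defined on all of $\mathbb R^n$ [15]. Moreover, $z\in\partial u_\xi(p)$ if and only if $J_\xi(z+p)=p$.

Let $\mathcal N$ be the set of nonexpansive maps of $\mathbb R^n$ into itself, with the metric

$$\rho(J,J')=\sup_w\frac{|Jw-J'w|}{(1+|w|)^2}.$$

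Convergence in $\mathcal N$ is locally uniform convergence. By the Arzelà–Ascoli theorem, a sequence in $\mathcal N$ has a convergent subsequence whenever $\{J_jw_j\}$ is bounded for some bounded $\{w_j\}$.

**Definition 2.2** The set $\mathcal C(\xi)$ of *limit resolvents* at $\xi\in U$ consists of the limits in $\mathcal N$ of sequences $\{J_{\xi_j}\}$ with $\xi_j\to\xi$ and $u_{\xi_j}$ proper. For $\mathcal C\subseteq\mathcal N$ put

$$\Gamma(\mathcal C)=\{(w-Jw,\,Jw):J\in\mathcal C,\ w\in\mathbb R^n\}\subseteq\mathbb R^{2n}.$$

The set $\mathcal C(\xi)$ is closed. By the compactness property above, $\Gamma(\mathcal C)$ is closed whenever $\mathcal C$ is. The next lemma needs neither convexity nor continuity of the data.

**LEMMA 2.3** *For every $\xi\in U$, $L(\xi)\subseteq\Gamma(\mathcal C(\xi))$.*

*Proof.* First let $(z,p)\in M_\varepsilon(\xi)$ and write $u=u_\xi$. We have $u(p)\le\langle p,z\rangle-g(\xi,z)+\varepsilon$. Since $z\in K_2(\xi)$, we also have $u(p')\ge\langle p',z\rangle-g(\xi,z)$ for all $p'$. So $u$ is proper and

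$$u(p')\ge u(p)+\langle z,p'-p\rangle-\varepsilon\quad\text{for all }p'.$$

Take $p'=J_\xi(z+p)$ and $z'=z+p-p'$. Then $z'\in\partial u(p')$, so $u(p)\ge u(p')+\langle z',p-p'\rangle$. Adding the last two inequalities gives $\varepsilon\ge\langle z-z',p'-p\rangle=|p'-p|^2$. Thus

$$|J_\xi(z+p)-p|\le\sqrt\varepsilon .\tag{2}$$

Now let $(z_j,p_j)\in M_{\varepsilon_j}(\xi_j)$ tend to $(z,p)$, with $\xi_j\to\xi$ and $\varepsilon_j\to0$. By (2), $J_{\xi_j}(z_j+p_j)\to p$. Hence a subsequence of $\{J_{\xi_j}\}$ converges to some $J\in\mathcal C(\xi)$, and $J(z+p)=p$. □

We write $\dim$ for covering dimension, $\dim_H$ for Hausdorff dimension and $\mathcal H^s$ for Hausdorff measure. For a metric space $A$, $s>0$ and an integer $r\ge0$,

$$\mathcal H^s(A)=0\ \Longrightarrow\ \mathcal H^{s+r}(A\times\mathbb R^r)=0.\tag{3}$$

Indeed, the product of a unit cube with a set of diameter at most $d\in(0,1]$ is covered by $O(d^{-r})$ sets of diameter $O(d)$.

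**Definition 2.3** A closed set $A\subseteq\mathbb R^N$ is a *$Z_k$-set* if every continuous map $[-1,1]^k\to\mathbb R^N$ is a uniform limit of continuous maps that miss $A$.

Closed subsets and translates of $Z_k$-sets are $Z_k$-sets.

**LEMMA 2.4**

(i) *A closed set $A\subseteq\mathbb R^N$ with $\mathcal H^{N-k}(A)=0$, where $k<N$, is a $Z_k$-set.*

(ii) *If $\mathcal C\subseteq\mathcal N$ is closed and $\mathcal H^{n-k}(\mathcal C)=0$, where $k<n$, then $\Gamma(\mathcal C)$ is a $Z_k$-set.*

*Proof.* (i) It suffices to approximate a Lipschitz map $\varphi$. The vectors $c$ for which $\varphi+c$ meets $A$ form the image of $A\times[-1,1]^k$ under the Lipschitz map $(a,s)\mapsto a-\varphi(s)$. By (3) this image is Lebesgue null, so there are arbitrarily small $c$ outside it.

(ii) We have

$$|Jw-J'w'|\le|w-w'|+(1+|w|)^2\rho(J,J').\tag{4}$$

So $\Gamma(\mathcal C)$ is a countable union of Lipschitz images of subsets of $\mathcal C\times\mathbb R^n$. By (3), $\mathcal H^{2n-k}(\Gamma(\mathcal C))=0$, and (i) applies. □

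We quote two results from dimension theory. The first is the special case of [11, Theorem 4.1] in which the multimap to be selected is constantly $\mathbb R^N$.

**LEMMA 2.5** (Gutev and Valov) *Let $D$ be a compact metric space with $\dim D\le k$. Let $A:D\to2^{\mathbb R^N}$ have a closed graph, and let each $A(\xi)$ be a $Z_k$-set. Then every continuous map $D\to\mathbb R^N$ is a uniform limit of continuous maps $\tau$ with $\tau(\xi)\notin A(\xi)$ for all $\xi\in D$.*

**LEMMA 2.6** ([12, Chapters IV and VI])

(i) *A subset of $\mathbb R^n$ with empty interior has dimension at most $n-1$.*

(ii) *If $D$ is a compact metric space with $\dim D\ge r\ge0$, there are a continuous $\varphi:D\to\mathbb R^r$ and $\delta\in(0,1)$ such that every continuous map within $\delta$ of $\varphi$ has a zero.*

## 3 Quasiequilibrium problem (QEP).

**THEOREM 3.1** *Let (QEP) be in potential form on $U$, and let $\Lambda_0\subseteq\Lambda$. Let $D$ be the union of countably many compact sets $D_i\subseteq W$ with $\dim D_i\le k_i$, where $k_i\in\{0,\dots,n-1\}$. Assume that*

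(i) *condition (A) holds at every point of $X\times\Lambda_0$ outside $U$;*

(ii) *every point of $X\times\Lambda_0$ in $U\setminus D$ is regular;*

(iii) *for each $i$ and each $\xi\in D_i$, $\Gamma(\mathcal C(\xi))$ is a $Z_{k_i}$-set. This holds in particular if $\mathcal H^{n-k_i}(\mathcal C(\xi))=0$.*

*Then, for generic $v\in V$, (QEP) is well-posed at $(\bar\lambda,v)$ for every $\bar\lambda\in\Lambda_0$.*

*Proof.* The sufficient condition in (iii) is Lemma 2.4 (ii). Put

$$V_i=\{v\in V:\sigma_v(\xi)\notin L(\xi)\text{ for all }\xi\in D_i\}.$$

We first show that $V_i$ is open. For $v\in V_i$, the graph of $\sigma_v$ over $D_i$ is compact and misses the closed graph of $L$ over $D_i$. So it lies at positive distance from that graph. Openness follows because $\|\sigma_v-\sigma_{v'}\|=\|v-v'\|$.

Next we show that $V_i$ is dense. Let $v\in V$ and $\delta>0$. By Lemma 2.3 and (iii), $L(\xi)$ is a $Z_{k_i}$-set for each $\xi\in D_i$. Lemma 2.5 gives a continuous $\tau:D_i\to\mathbb R^{2n}$ within $\delta$ of $\sigma_v$ such that $\tau(\xi)\notin L(\xi)$ on $D_i$. Extend $\tau-\sigma_v$ to a continuous map of $T$ into the closed ball of radius $\delta$. Multiply it by a continuous function with values in $[0,1]$ that equals $1$ on $D_i$ and $0$ outside $W$. Call the product $(a,b)$ and put $v'=v+(b,-a)$. Then $v'\in V$, $\|v'-v\|\le\delta$ and $\sigma_{v'}=\tau$ on $D_i$. Hence $v'\in V_i$.

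By Baire's theorem, $\bigcap_iV_i$ is a dense $G_\delta$ subset of $V$. Fix $v$ in it and $\bar\lambda\in\Lambda_0$. Let $\{x_j\}$ be approximating at $(\bar\lambda,v)$, with associated $\lambda_j,v_j,\varepsilon_j$. Passing to a subsequence, we may assume that $\xi_j=(x_j,\lambda_j)\to\bar\xi=(\bar x,\bar\lambda)$.

Suppose that $\bar\xi\in U$. By (1), $\sigma_{v_j}(\xi_j)\in M_{\varepsilon_j}(\xi_j)$ for large $j$. Hence $\sigma_v(\bar\xi)\in L(\bar\xi)$. The choice of $v$ forces $\bar\xi\notin D$. By (ii), $\sigma_v(\bar\xi)\in M_0(\bar\xi)$, that is, $\bar x\in S(\bar\lambda,v)$.

Suppose that $\bar\xi\notin U$. Then $\bar\xi\notin\operatorname{cl}W$, so the data at $\bar\xi$, and at $\xi_j$ for large $j$, are unperturbed. We argue as in [2], using (i). Closedness gives $\bar x\in K_1(\bar\xi)$. For $y\in K_2(\bar\xi)$ choose $y_j\in K_2(\xi_j)$ tending to $y$. Since $f(x_j,y_j,\lambda_j)+\varepsilon_j\ge0$, part (c) of (A) gives $f(\bar x,y,\bar\lambda)\ge0$. Again $\bar x\in S(\bar\lambda,v)$. □

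*Remark 3.1* For $U=W=D=\emptyset$ we have $V=\{0\}$, and we recover Theorem 3.1 of [2] in the present spaces. In general $W$ may be any open neighborhood of $D$ with closure in $U$, so the problem is altered only near its discontinuities. If there are finitely many $D_i$, the good perturbations contain an open dense set. In the global setting without parameter they then include arbitrarily small polynomial maps.

The simplest case of the theorem can be stated directly in terms of the data. Let $\mathcal K(Y)$ denote the nonempty compact subsets of $Y$, with the Hausdorff metric.

**COROLLARY 3.1** *In the global setting, let $Y$ be compact and $K_1=K_2=K:T\to\mathcal K(Y)$. Suppose that the functions $g(\xi_j,\cdot)$ are uniformly bounded and equicontinuous for every convergent sequence $\{\xi_j\}$. Define $d:T\to\mathcal K(Y)\times C(Y)$ by $d(\xi)=(K(\xi),g(\xi,\cdot))$, and assume that*

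(a) *the set of $x$ such that $d$ is discontinuous at $(x,\bar\lambda)$ is meager in $X$;*

(b) *$d$ has at most countably many cluster values at each point of $X\times\{\bar\lambda\}$.*

*Then (QEP) is well-posed at $(\bar\lambda,v)$ for generic $v$. If $K$ is closed and $g$ is continuous, (a) holds for all $\bar\lambda$ outside a meager subset of $\Lambda$.*

*Proof.* The discontinuity set of $d$ is an $F_\sigma$. So its part $D$ in $X\times\{\bar\lambda\}$ is a countable union of compact sets. By (a) and Lemma 2.6 (i), these have dimension at most $n-1$. The other points of $X\times\{\bar\lambda\}$ are regular by Lemma 2.1.

For $(A,h)\in\mathcal K(Y)\times C(Y)$, the function $u(p)=\max_{y\in A}(\langle p,y\rangle-h(y))$ depends continuously on $(A,h)$, locally uniformly in $p$. The value of its resolvent at $w$ is the unique minimizer of $u+\frac12|\cdot-w|^2$, and lies within $\max_{y\in Y}|y|$ of $w$. Hence the resolvent depends continuously on $(A,h)$.

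Every sequence $\xi_j\to\xi$ has a subsequence along which $d$ converges. So (b) makes $\mathcal C(\xi)$ countable, and $\mathcal H^1(\mathcal C(\xi))=0$. Theorem 3.1 applies with $k_i=n-1$ and $\Lambda_0=\{\bar\lambda\}$.

Finally, a closed $K$ is upper semicontinuous, hence continuous outside a meager subset of $T$ by Fort's theorem [9]. The last assertion now follows from the Kuratowski–Ulam theorem [17, Chapter 15]. □

Thus, for continuous $g$, closed $K$ and no parameter, the lower semicontinuity required in [2] can be traded for countability of the limit sets of $K$, at the price of a generic perturbation. This applies in particular to quasioptimization problems.

In the next three examples there is no parameter, $X=[-1,1]$ and $Y=\mathbb R$. Every $x\ne0$ is regular, and $\mathcal C(0)$ has at most two elements. In each case the solution set is $X\setminus\{0\}$, so well-posedness fails.

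*Example 3.1* (the shift is needed). Let $g=0$, $K_1(x)=K_2(x)=\{x\}$ for $x\neq0$, and $K_1(0)=K_2(0)=\{1\}$. Take $q=0$ and any $p$.

*Example 3.2* (the tilt is needed). Let $K_1=K_2=\mathbb R$, $g(x,y)=0$ for $x\ne0$, and $g(0,y)=y$. Take $p=0$ and any $q$.

*Example 3.3* (the inclusion $K_1\subseteq K_2$ is needed). Let $K_1=[-2,2]$ and $K_2=\{3\}$. Let $g(x,y)=0$ for $y\ne3$, $g(x,3)=1$ for $x\ne0$, and $g(0,3)=-1$. Take any $v$ with $\|v\|<1/5$. Then $x-q(x)\in K_1$ and $|p(x)(3+q(x)-x)|<1$, so $f^v$ has the sign of $g(x,3)$.

We now show that the dimension count in Theorem 3.1 is exact for every compact nowhere dense exceptional set.

**THEOREM 3.2** *In the global setting with $Y=\mathbb R^n$, let $D\subseteq T$ be nonempty, compact and nowhere dense, and let $m\in\{0,\dots,n\}$. The following are equivalent.*

(a) $\dim D+m<n$.

(b) *Every problem in potential form that is regular outside $D$ and satisfies $\mathcal H^m(\mathcal C(\xi))<\infty$ on $D$ is, for generic $v$, well-posed at $(\lambda,v)$ for all $\lambda\in\Lambda$.*

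*Proof.* Assume (a) and put $k=\dim D$. Since $n-k>m$, we have $\mathcal H^{n-k}(\mathcal C(\xi))=0$ on $D$. Theorem 3.1 gives (b).

Now suppose that $\dim D\ge r:=n-m$. Put $Q=\{0\}^r\times[-1,1]^m$. Fix a point $e\in\mathbb R^n\setminus Q$ and a sequence $\{b_j\}$ in $Q$ all of whose tails are dense in $Q$.

Since $D$ is compact and nowhere dense, we can choose finite sets $E_j\subseteq T\setminus D$ that converge to $D$ in the Hausdorff metric. Taking each $E_{j+1}$ closer to $D$ than any point of $E_1,\dots,E_j$, we make them pairwise disjoint. Their union is closed and discrete in $T\setminus D$. By Tietze's theorem there is a continuous $a:T\setminus D\to Q$ with $a=b_j$ on $E_j$. Put $a=e$ on $D$, and consider

$$K_1=K_2=\mathbb R^n,\qquad g(\xi,y)=\tfrac12|y-a(\xi)|^2.\tag{5}$$

This problem is regular outside $D$ by Lemma 2.1. Its resolvents are $J_\xi w=(w-a(\xi))/2$. So for $\xi\in D$ the set $\mathcal C(\xi)$ is isometric to $\frac12(Q\cup\{e\})$ and has finite $\mathcal H^m$ measure. A point $x$ is an $\varepsilon$-solution for $(\lambda,v)$ exactly when

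$$|x-p(\xi)-q(\xi)-a(\xi)|^2\le2\varepsilon.\tag{6}$$

Take $\varphi$ and $\delta$ from Lemma 2.6 (ii). The perturbations satisfying

$$|x-p(\xi)-q(\xi)-(\varphi(\xi),0)|<\delta\quad\text{for all }\xi\in D$$

form a nonempty open subset of $V$. For each of them there is $\bar\xi=(\bar x,\bar\lambda)\in D$ at which the first $r$ coordinates of $c:=\bar x-p(\bar\xi)-q(\bar\xi)$ vanish. Since $\delta<1$, we have $c\in Q$.

Choose $j_i\to\infty$ with $b_{j_i}\to c$, and $\xi_i=(x_i,\lambda_i)\in E_{j_i}$ with $\xi_i\to\bar\xi$. By (6), $\{x_i\}$ is approximating at $(\bar\lambda,v)$, even with $v$ kept fixed. Its limit $\bar x$ is not a solution, because $c\ne e$. Thus (b) fails. □

*Remark 3.2* In Examples 3.3 and 3.4 of [2] the data jump along all of $X\times\{\bar\lambda\}$, which there has dimension $n=1$. This is the borderline case $\dim D=n$, $m=0$.

The $Z_k$-condition in Theorem 3.1 is exact as well, for every prescribed closed set of resolvents.

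**THEOREM 3.3** *In the global setting without parameter, let $X=[-1,1]^n$, $Y=\mathbb R^n$ and $0\le k<n$. Let $\mathcal C\subseteq\mathcal N$ be a closed set of resolvents of proper lsc convex functions. The following are equivalent.*

(a) *$\Gamma(\mathcal C)$ is a $Z_k$-set.*

(b) *Every problem in potential form that is regular outside a compact set $D$ with $\dim D\le k$, and satisfies $\mathcal C(x)\subseteq\mathcal C$ on $D$, is well-posed for generic $v$.*

*Proof.* Theorem 3.1 shows that (a) implies (b).

Suppose that (a) fails. Then there are a continuous $\varphi:[-1,1]^k\to\mathbb R^{2n}$ and $\delta>0$ such that every continuous map within $\delta$ of $\varphi$ meets $\Gamma(\mathcal C)$. The space $\mathcal N$ is separable, so there is a sequence $\{J_j\}$ in $\mathcal C$ all of whose tails are dense in $\mathcal C$. Let $J_j$ be the resolvent of $u_j$, and let $h_j$ be the convex conjugate of $u_j$.

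Write $x=(s,t)\in[-1,1]^k\times[-1,1]^{n-k}$ and put $D=\{t=0\}$. If $|t|=1/j$, let $K_1(x)=K_2(x)=\operatorname{dom}h_j$, and let $g(x,\cdot)=h_j$ on this set. For all other $x$ let $K_1(x)=K_2(x)=\emptyset$. The remaining values of $g$ are set to $0$.

Near a point outside $D$, at most one of the functions $h_j$ occurs. Since it is lsc, the point is regular. For $|t|=1/j$ we have $u_x=u_j$ and $M_0(x)=\Gamma(\{J_j\})$. Therefore, for $x\in D$,

$$\mathcal C(x)=\mathcal C,\qquad L(x)=\Gamma(\mathcal C),\qquad M_0(x)=\emptyset .$$

The perturbations with $|\sigma_v(s,0)-\varphi(s)|<\delta$ for all $s$ form a nonempty open set. For each of them, $\sigma_v(x)\in L(x)\setminus M_0(x)$ at some $x\in D$. By Lemma 2.2, (b) fails. □

*Remark 3.3* Let $n=3$, $k=2$ and $\mathcal C=\{w\mapsto w-c:c\in A\}$ with $A$ compact. Then $\Gamma(\mathcal C)=A\times\mathbb R^3$, and (a) says that $A$ is a $Z_2$-set in $\mathbb R^3$. This holds for a product of three Cantor sets of positive length, since maps of a square can be pushed into the faces of a fine rectangular grid that misses $A$. It fails for Antoine's necklace, a Cantor set whose complement is not simply connected. So the measure condition in Theorem 3.1 (iii) is not necessary, and the topological type of $\mathcal C$ does not decide the matter.

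Constant perturbations suffice under a metric condition on the exceptional points and their limit resolvents together.

**THEOREM 3.4** *In the global setting, fix $\bar\lambda$ and put*

$$B=\{(x,J)\in X\times\mathcal N:(x,\bar\lambda)\text{ is not regular},\ J\in\mathcal C(x,\bar\lambda)\}.$$

*Let $E$ be the set of constants $v\in\mathbb R^{2n}$ such that (QEP) is not well-posed at $(\bar\lambda,v)$. Then $\dim_HE\le n+\dim_HB$. If $\mathcal H^n(B)=0$, then $E$ is Lebesgue null.*

*Proof.* Let $(p,q)\in E$. By Lemmas 2.2 and 2.3 there are $(x,J)\in B$ and $w\in\mathbb R^n$ with $(x-q,p)=(w-Jw,Jw)$. So $E$ lies in the image of $B\times\mathbb R^n$ under

$$(x,J,w)\mapsto(Jw,\ x-w+Jw).$$

By (4), this map is Lipschitz when $w$ is restricted to a bounded set. Both assertions follow from (3). □

*Example 3.4* (the bound is attained). Let $D\subseteq X$ be nonempty, compact and nowhere dense. In (5), without parameter, take $a=0$ outside $D$ and $a=e\ne0$ on $D$. Then $B$ consists of two copies of $D$, and $E=\{(p,q):p+q\in D\}$. Hence $\dim_HE=n+\dim_HB$.

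## 4 Quasivariational inequality (QVI).

We work in the global setting with $Y=\mathbb R^n$, $K_1=K_2=K$ and $g(\xi,y)=\langle F(\xi),y\rangle$. The perturbed problem is

$$(\mathrm{QVI})\qquad x\in K(\xi)+q(\xi),\quad\langle F(\xi)-p(\xi),y-x\rangle\ge0\ \text{ for all }y\in K(\xi)+q(\xi).$$

For semialgebraic constraints the smallness condition of Theorem 3.1 holds automatically at most parameters. The map $K$ need not be closed, lsc or convex-valued, and $F$ need not be semialgebraic.

**THEOREM 4.1** *Let $X$ be compact and semialgebraic, and let $\Lambda\subseteq\mathbb R^l$ be open and semialgebraic, $l\ge0$. Let $K$ have closed values and a semialgebraic graph, and let $F$ be continuous. Then for every $\bar\lambda$ outside a semialgebraic set of dimension less than $l$, (QVI) is well-posed at $(\bar\lambda,v)$ for generic $v$. For $l=0$ there is no exceptional parameter.*

*Proof.* We use three facts on semialgebraic sets: cell decomposition, the formula for the dimension of a set in terms of its fibers, and the inequality $\dim(\operatorname{cl}A\setminus A)<\dim A$ for nonempty $A$ [20, Chapters 3 and 4].

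Let $D'\subseteq T$ be the semialgebraic set of points where $K$ is not closed or not lsc. A closed-valued semialgebraic multimap is continuous outside a set of smaller dimension than its domain [7], so $\dim D'\le n+l-1$. Points outside $D'$ are regular by Lemma 2.1.

Let $s_\xi$ be the support function of $K(\xi)$, and put

$$H=\{(\xi,z,p):K(\xi)\ne\emptyset,\ z\in\partial s_\xi(p)\}.$$

This set is semialgebraic. The map $(z,p)\mapsto z+p$ is a bijection of each nonempty fiber onto $\mathbb R^n$. Hence $\dim H\le2n+l$, and the part of $H$ over $D'$ has dimension at most $2n+l-1$. The latter bound also holds for $\operatorname{cl}H\setminus H$. Therefore it holds for

$$H'=\{(\xi,z,p)\in\operatorname{cl}H:\xi\in D'\}.$$

For $\bar\lambda$ outside a semialgebraic set of dimension less than $l$, the slice $D$ of $D'$ at $\bar\lambda$ has dimension at most $n-1$, and the slice of $H'$ has dimension at most $2n-1$. Fix such a $\bar\lambda$.

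Partition $D$ into finitely many cells, on each of which the closed fibers $H'(\xi)$ are all empty or have constant dimension. On a cell of dimension $k$, nonempty fibers have dimension at most $2n-1-k$. So the fibers are $Z_k$-sets by Lemma 2.4 (i). The cell is a countable union of compact sets of dimension at most $k$.

It remains to compare $\Gamma(\mathcal C(\xi))$ with $H'(\xi)$. Note that $u_\xi(p)=s_\xi(p-F(\xi))$. Let $\xi_j\to\xi\in D$, $J_{\xi_j}\to J$ and $w\in\mathbb R^n$. Then

$$(\xi_j,\ w-J_{\xi_j}w,\ J_{\xi_j}w-F(\xi_j))\in H.$$

Passing to the limit gives $\Gamma(\mathcal C(\xi))\subseteq H'(\xi)+(0,F(\xi))$. Theorem 3.1 now applies with $\Lambda_0=\{\bar\lambda\}$. □

*Example 4.1* (constant perturbations do not suffice). Let $X=[-2,2]^2$, without parameter, and $D=[-1,1]\times\{1\}$. Let $K(x)$ be the closed ball of radius $10$ about $0$ for $x\notin D$, and let $K(x)=\{(9,0)\}$ for $x\in D$. Using a Peano curve and Tietze's theorem, choose a continuous $F$ with $F(D)=[-1,1]^2$ and $F(x)=x$ for $|x|\le1/2$.

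Let $\|v\|<1/2$. By Brouwer's theorem there is $x$ with $|x|\le1/2$ and $x=p(x)$, and this point solves (QVI).

If $v$ is constant, choose $\bar x\in D$ with $F(\bar x)=p$, and $x_j\in X\setminus D$ tending to $\bar x$. Then $x_j$ is an $\varepsilon_j$-solution with $\varepsilon_j=20|F(x_j)-p|\to0$. But $\bar x$ is not a solution, since $\bar x-q\ne(9,0)$.

So well-posedness fails for every small constant perturbation. By Theorem 4.1, a generic small continuous perturbation gives a well-posed problem, and its solution set is nonempty.

## 5 Problems with equilibrium constraints (EPEC) and (OPEC).

For $v\in V$ put $\Sigma_v=\{(x,\lambda):x\in S(\lambda,v)\}$. Given $\Phi:T\times T\to\mathbb R$, the upper-level problem is

$$(\mathrm{EPEC})\qquad\text{find }\bar\xi\in\Sigma_v\text{ with }\Phi(\bar\xi,\eta)\ge0\text{ for all }\eta\in\Sigma_v.$$

The case $\Phi(\xi,\eta)=G(\eta)-G(\xi)$ is the problem (OPEC) of minimizing $G$ over $\Sigma_v$.

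Following [2], a sequence $\xi_j=(x_j,\lambda_j)$ is approximating if, for some $\varepsilon_j\to0^+$, each $x_j$ is an $\varepsilon_j$-solution for $(\lambda_j,v)$ and $\Phi(\xi_j,\eta)+\varepsilon_j\ge0$ for all $\eta\in\Sigma_v$. Well-posedness again means that every approximating sequence has a subsequence converging to a solution.

**THEOREM 5.1** *Let $\Lambda$ be compact, and let the assumptions of Theorem 3.1 hold with $\Lambda_0=\Lambda$. There is a dense $G_\delta$ set of perturbations $v$, independent of $\Phi$ and $G$, for which the following hold.*

(i) *(EPEC) is well-posed if each $\Phi(\cdot,\eta)$ is upper 0-level closed, in the sense that $\xi_j\to\xi$, $\varepsilon_j\to0^+$ and $\Phi(\xi_j,\eta)+\varepsilon_j\ge0$ imply $\Phi(\xi,\eta)\ge0$.*

(ii) *(OPEC) is well-posed if $G$ is lower pseudocontinuous, in the sense that $G(\eta)<G(\xi)$ and $\xi_j\to\xi$ imply $G(\eta)<\liminf G(\xi_j)$.*

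*Proof.* Take $v$ from Theorem 3.1 and let $\{\xi_j\}$ be approximating. Along a subsequence, $\lambda_j\to\bar\lambda$. By Theorem 3.1, along a further subsequence $x_j\to\bar x\in S(\bar\lambda,v)$. So $\xi_j\to\bar\xi\in\Sigma_v$.

In case (i), level closedness gives $\Phi(\bar\xi,\eta)\ge0$ for each $\eta\in\Sigma_v$. In case (ii), $\limsup G(\xi_j)\le G(\eta)$ for each $\eta\in\Sigma_v$, and pseudocontinuity excludes $G(\eta)<G(\bar\xi)$. □

*Remark 5.1* For $U=\emptyset$ this gives the well-posedness assertions of Theorems 5.1 and 6.1 of [2] in the present spaces. Compactness of $\Lambda$ supplies the convergence of $\{\lambda_j\}$, which is assumed in the proof there. The threshold $\dim D+m<n$ is exact for (OPEC) too. Indeed, the approximating sequences built in the proof of Theorem 3.2 keep $v$ fixed, so they are approximating for (OPEC) with $G=0$.

## References

[1] L. Q. Anh and D. V. Hien, *On well-posedness for parametric vector quasiequilibrium problems with moving cones*, Appl. Math., 61 (2016), pp. 651-668.

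[2] L. Q. Anh, P. Q. Khanh and D. T. M. Van, *Well-posedness without semicontinuity: from parametric quasiequilibria to optimization with equilibrium constraints*, preprint.

[3] L. Q. Anh, P. Q. Khanh and D. T. M. Van, *Well-posedness without semicontinuity for parametric quasiequilibria and quasioptimization*, Comput. Math. Appl., 62 (2011), pp. 2045-2057.

[4] L. Q. Anh, P. Q. Khanh and D. T. M. Van, *Well-posedness under relaxed semicontinuity for bilevel equilibrium and optimization problems with equilibrium constraints*, J. Optim. Theory Appl., 153 (2012), pp. 42-59.

[5] A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc., 16 (1965), pp. 605-611.

[6] J. Cotrina, R. Fierro and R. López, *Sequential stability of the value function and the solution mapping in Berge's maximum theorem via variational convergence*, arXiv:2608.25789 (2026).

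[7] A. Daniilidis and C. H. J. Pang, *Continuity and differentiability of set-valued maps revisited in the light of tame geometry*, J. London Math. Soc., 83 (2011), pp. 637-658.

[8] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513-534.

[9] M. K. Fort, Jr., *Points of continuity of semi-continuous functions*, Publ. Math. Debrecen, 2 (1951), pp. 100-102.

[10] D. Gaumont, D. Kamburova and J. P. Revalski, *Generic variational principles for supinf problems with constraints*, arXiv:2609.28289 (2026).

[11] V. Gutev and V. Valov, *Dense families of selections and finite-dimensional spaces*, Set-Valued Anal., 11 (2003), pp. 373-391; arXiv:math/0111254.

[12] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, Princeton, 1941.

[13] A. Ioffe and R. E. Lucchetti, *Generic well-posedness in minimization problems*, Abstr. Appl. Anal., 2005, no. 4, pp. 343-360.

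[14] M. Jardim, C. Sagastizábal and M. Solodov, *Solving quasi-variational inequalities using the progressive decoupling of linkages*, arXiv:2608.27694 (2026).

[15] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29 (1962), pp. 341-346.

[16] J. Morgan and V. Scalzo, *Discontinuous but well-posed optimization problems*, SIAM J. Optim., 17 (2006), pp. 861-870.

[17] J. C. Oxtoby, *Measure and Category*, 2nd ed., Springer, New York, 1980.

[18] G. Tian and J. Zhou, *Transfer continuities, generalizations of the Weierstrass and maximum theorems: a full characterization*, J. Math. Econom., 24 (1995), pp. 281-303.

[19] V. V. Uspenskij, *A selection theorem for C-spaces*, Topology Appl., 85 (1998), pp. 351-374.

[20] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[21] T. H. Vu, *Solution maps of polynomial variational inequalities*, J. Glob. Optim., 77 (2020), pp. 807-824.

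[22] A. J. Zaslavski, *Generic well-posedness for a class of equilibrium problems*, J. Inequal. Appl., 2008, Article ID 581917.
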